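# The $Z^+$ Priorities of a Consistent Rule Base Can Be Computed in One Sweep

Claude

*Autonomous unpublished manuscript*

## Abstract

System-$Z^+$ draws conclusions from if-then rules of varying strength by first giving each rule a priority. Goldszmidt and Pearl showed that, for a consistent base of $n$ propositional rules with non-negative integer strengths, the priorities can be found with $O(n^2\log n)$ satisfiability tests. We give a short, self-contained proof of this theorem, with the sharper bound $n(n+1)/2$. A clock runs upward through the ranks. Each rule receives its priority the first time the rules still in force tolerate it, and it is retired when the clock passes that priority. No tentative priorities or binary searches are needed. The same argument shows that the equations defining the priorities have exactly one solution.

## 1 Introduction: Graded Rules and the Cost of Ordering Them

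An agent who accepts both "birds fly" and "penguins do not fly" must decide which rule gives way when a penguin appears. In system-$Z^+$ [7], the decision rests on a priority $Z^+(r)$ that combines the stated strength of a rule $r$ with the abnormality of the situations it describes. The definition is circular: the priority of a rule depends on the ranks of worlds, and the rank of a world depends on the priorities of the rules it falsifies. Since there are exponentially many worlds, it is not evident that the priorities can be found efficiently.

The main theorem of Goldszmidt and Pearl [8, Theorem 3.4] is that $O(n^2\log n)$ satisfiability tests suffice for a consistent base of $n$ rules. Their procedure repeatedly computes tentative priorities by binary search and commits to the smallest. Its analysis combines a correctness theorem from [7] with two lemmas about the search.

The proof given here rests on reading the definition as a schedule:

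1. At time $t$, the rules in force are those of priority at least $t$.
2. The priority of a rule is its strength plus the first time at which the rules in force tolerate it.

Strengths are non-negative, so nothing that happens from time $t$ onward changes which rules are in force at time $t$. The schedule can therefore be run forward, and correctness amounts to checking that the procedure follows it.

Section 2 gives the definitions and the one fact about consistency that is needed. Section 3 contains the procedure and the proof, which uses no outside result. Section 4 treats an example, Horn rules and earlier work.

## 2 Preliminary Definitions: Rankings, Priorities and Toleration

A *world* $\omega$ is a truth assignment to a finite set of atoms. Let $\Delta$ be a set of $n$ rules. Each rule $r$ has the form $\varphi_r\xrightarrow{\delta_r}\psi_r$, where $\varphi_r,\psi_r$ are propositional formulas and the *strength* $\delta_r$ is a non-negative integer. A world *verifies* $r$ if it satisfies $\varphi_r\wedge\psi_r$, and *falsifies* $r$ if it satisfies $\varphi_r\wedge\neg\psi_r$. The minimum of an empty set is $\infty$. The following three definitions are those of [8].

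**Definition 2.1 (Consistency)** A *ranking* $\kappa$ maps worlds to non-negative integers and takes the value $0$ somewhere. For a formula $\varphi$, put $\kappa(\varphi)=\min_{\omega\models\varphi}\kappa(\omega)$. The set $\Delta$ is *consistent* if some ranking satisfies

$$\kappa(\varphi_r\wedge\psi_r)+\delta_r<\kappa(\varphi_r\wedge\neg\psi_r)\qquad\text{for all } r\in\Delta. \tag{1}$$

**Definition 2.2 (Priorities)** The priority function $Z^+$ is the solution $Z:\Delta\to\{0,1,2,\dots\}$ of

$$\kappa_Z(\omega)=\max\bigl(\{0\}\cup\{Z(s)+1 : \omega \text{ falsifies } s\in\Delta\}\bigr), \tag{2}$$

$$Z(r)=\delta_r+\min\{\kappa_Z(\omega):\omega\text{ verifies } r\}\qquad (r\in\Delta). \tag{3}$$

The corresponding function on worlds is written $\kappa^+$.

We do not assume that a solution exists or is unique. Both are part of Theorem 3.1.

**Definition 2.3 (Toleration)** A set $S\subseteq\Delta$ *tolerates* $r$ if some world verifies $r$ and falsifies no rule of $S$.

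Toleration is decided by a single satisfiability test, applied to

$$\varphi_r\wedge\psi_r\wedge\bigwedge_{s\in S}(\varphi_s\supset\psi_s). \tag{4}$$

Consistency enters only through the following standard fact [1, 7].

**Lemma 2.4** *If $\Delta$ is consistent, every nonempty $S\subseteq\Delta$ tolerates one of its own members.*

*Proof.* Take $\kappa$ satisfying Eq. 1, which in particular forces every rule to have a verifying world. Among the worlds that verify some rule of $S$, let $\omega$ have least rank. If $\omega$ falsified some $s\in S$, then $\kappa(\varphi_s\wedge\psi_s)<\kappa(\varphi_s\wedge\neg\psi_s)\le\kappa(\omega)$, contrary to the choice of $\omega$. So $S$ tolerates the member that $\omega$ verifies. ∎

## 3 The Sweep: Computing $Z^+$

We first remove the worlds from Definition 2.2. For any $Z:\Delta\to\{0,1,2,\dots\}$ and any integer $t\ge0$, let

$$S_t=\{s\in\Delta: Z(s)\ge t\}.$$

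By Eq. 2, $\kappa_Z(\omega)\le t$ exactly when $\omega$ falsifies no rule of $S_t$. Hence $r$ has a verifying world with $\kappa_Z(\omega)\le t$ exactly when $S_t$ tolerates $r$. Eq. 3 is therefore equivalent to

$$Z(r)=\delta_r+\min\{t\ge0: S_t\text{ tolerates } r\}\qquad(r\in\Delta). \tag{5}$$

The procedure below follows Eq. 5 with $t$ as its clock, skipping the times at which $S_t$ does not change. A rule is called *unlabeled* while $Z(r)=\infty$. Each pass through Step 2 is a *round*.

### Procedure Z_sweep

**Input:** A consistent set $\Delta$. **Output:** The priorities $Z^+$.

1. Set $t:=0$, $S:=\Delta$, and $Z(r):=\infty$ for every rule $r$.

2. While $S\neq\emptyset$:

   (a) For each unlabeled $r$, if $S$ tolerates $r$, set $Z(r):=t+\delta_r$.

   (b) Let $m=\min_{s\in S}Z(s)$. Delete from $S$ the rules with $Z(s)=m$, and set $t:=m+1$.

### End Procedure

**Theorem 3.1** *Let $\Delta$ be a consistent set of $n$ rules. Then Eqs. 2 and 3 have exactly one solution $Z^+$, and Procedure Z_sweep computes it with at most $n(n+1)/2$ satisfiability tests, each of the form (4).*

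*Proof.* **The count.** We claim that each round begins with $t$ finite and

$$S=\{s\in\Delta: Z(s)\ge t\},$$

so that $S$ contains all unlabeled rules. This holds initially, and Step 2(a) preserves it because new labels are at least $t$. By Lemma 2.4, $S$ tolerates one of its members. That member is labeled in Step 2(a) unless it was labeled earlier, so $t\le m<\infty$. Step 2(b) therefore deletes at least one rule and restores the claim for the new value of $t$.

A round makes at most $|S|$ tests, and $|S|$ decreases in every round. The procedure thus halts after at most $n+(n-1)+\dots+1$ tests. Only labeled rules are deleted, so all rules end up labeled.

**The output is a solution.** Let $Z$ be the final labeling, and let the sets $S_u$ be defined from it. Consider a round that begins with $t$ and $S$ and finds the minimum $m$. Rules outside $S$ have labels below $t$. Every rule in $S$ has final label at least $m$: either it is labeled by the end of Step 2(a), and $m$ is the least label in $S$, or it is labeled later, when the clock exceeds $m$. Hence

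$$S_u=S\qquad\text{for } t\le u\le m.$$

The integer intervals $[t,m]$ of successive rounds start at $0$ and follow one another without gaps. A rule $r$ is tested in every round until it is tolerated. So if $r$ is labeled at clock value $t$, then $S_t$ tolerates $r$ and no $S_u$ with $u<t$ does. Its label $t+\delta_r$ is thus the value required by Eq. 5.

**There is no other solution.** Suppose two solutions $Z,Z'$ of Eq. 5 differ, and write $S_t,S'_t$ for their respective sets. Among the rules on which they differ, choose $r$ with $\min(Z(r),Z'(r))$ least, say $Z(r)<Z'(r)$. Then $S_t=S'_t$ for all $t\le Z(r)$. For $t=Z(r)-\delta_r$, the set $S_t$ tolerates $r$, and hence so does $S'_t$. Eq. 5 gives $Z'(r)\le t+\delta_r=Z(r)$, a contradiction. ∎

This proves Theorem 3.4 of [8] under the same hypotheses, and removes the factor $\log n$.

## 4 Illustration, Tractability and Earlier Procedures

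### 4.1 Birds and Penguins

Consider the rules

$$r_1: b\xrightarrow{5}f,\qquad r_2: b\xrightarrow{1}w,\qquad r_3: p\xrightarrow{0}b,\qquad r_4: p\xrightarrow{2}\neg f,$$

which say that birds fly, birds have wings, penguins are birds, and penguins do not fly. The sweep runs as follows.

| $t$ | $S$ | New labels | Deleted |
|---|---|---|---|
| 0 | $r_1,r_2,r_3,r_4$ | $Z(r_1)=5,\ Z(r_2)=1$ | $r_2$ |
| 2 | $r_1,r_3,r_4$ | none | $r_1$ |
| 6 | $r_3,r_4$ | $Z(r_3)=6,\ Z(r_4)=8$ | $r_3$ |
| 7 | $r_4$ | none | $r_4$ |

The priority of $r_1$ is known at time $0$, but $r_1$ stays in force through time $5$ and blocks the two penguin rules until then.

### 4.2 Running Time for Horn Rules

**Corollary 4.1** *Let $\Delta$ be consistent, and suppose the formulas $\varphi_r\wedge\psi_r$ and $\varphi_r\supset\psi_r$ are given as conjunctions of Horn clauses, of total length $L$ over all rules. Then $Z^+$ can be computed in time $O(n^2L)$, plus $O(n^2)$ additions and comparisons of integers no larger than $\sum_r(\delta_r+1)$.*

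*Proof.* Each test (4) is a Horn formula of length $O(L)$, and satisfiability of such formulas is decidable in linear time [6]. There are at most $n$ rounds, each with $O(n)$ arithmetic operations.

If a rule $s$ is deleted in a round that begins at time $t$, it was labeled no later than $t$, so $m\le t+\delta_s$. That round therefore advances the clock by at most $\delta_s+1$. Each rule is deleted once, so the final clock value is at most $\sum_r(\delta_r+1)$, and it exceeds every label. ∎

The running time is thus polynomial even when the strengths are written in binary.

### 4.3 Relation to Earlier Work

The closest earlier method is Procedure Z_rank of Goldszmidt and Pearl [7, 8], which sets a rule aside as soon as its priority is final. To evaluate a remaining rule, it must find out which of the rules set aside have to be falsified. This is the purpose of its binary search. The resulting value is only tentative, so a further argument must show that the smallest such value is final.

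Z_sweep separates the moment a priority becomes known from the moment the rule is set aside. The set $S$ is then always one of the true sets $S_t$, and the first successful test of a rule gives its exact priority. The binary search, its two lemmas and the argument about tentative values are no longer needed.

Several ingredients are borrowed:

- The link between ranks and satisfiability of the sets $S_t$ underlies Lemma 3.2 of [8], and is familiar from level cuts in possibilistic logic [2].
- When all strengths are zero, Z_sweep is Pearl's procedure for System Z [11]. The same layering appears in rational closure [10].
- Advancing a clock to the next scheduled event is the idea behind Dijkstra's algorithm [5], particularly in its "alarm clock" presentation [3].

The contribution here is to combine these through Eq. 5, so that arbitrary strengths are handled with the same quadratic test count as in System Z.

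System-$Z^+$ receives a journal treatment in [9], and Eiter and Lukasiewicz [4] study the complexity of reasoning from conditional knowledge bases more broadly. We know of no earlier statement of the sweep or of the quadratic bound for arbitrary strengths. However, the detailed comparison above is with [8] only, as we could not check it against the full texts of [4, 9].

## 5 Conclusions

For a consistent base of $n$ propositional rules with non-negative integer strengths, the $Z^+$ priorities exist, are unique, and can be computed with at most $n(n+1)/2$ toleration tests. All three facts follow from rewriting the definition as Eq. 5 and reading it in order of increasing rank. Whether fewer than quadratically many toleration tests can suffice is not addressed here.
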